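# HIDING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

### The cost of reaching the exposed face in smooth convex minimization

**ABSTRACT**

Burke and Moré proved that, along a feasible sequence converging to a stationary point of a linearly constrained problem, the projected gradient tends to zero exactly when the sequence eventually stays in the face exposed by the negative gradient. We show that these two properties compete when the number of gradient evaluations is limited. Suppose that the objective is convex with an $L$-Lipschitz gradient, that there are $m\ge2$ nonnegative variables and arbitrarily many free variables, that a solution lies within distance $R$ of the starting point, and that the positive multipliers are at least $\delta$. If $\delta\le\tau\le LR/20$, then the worst-case number of evaluations needed to find a point of the exposed face whose projected gradient has norm at most $\tau$ is of order

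$$\min\left\{\frac{LR}{\delta},\ \frac{m^{1/4}LR}{\sqrt{\delta\tau}}\right\}.$$

The lower bound holds for randomized methods. We also treat strongly convex objectives. For general polyhedra and large tolerances we find the exact number of evaluations, apart from one boundary case.

## 1 Introduction

Identification theory describes the late iterations of an algorithm for

$$\min\{f(x):x\in\Omega\},\tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is polyhedral. Let $x^*$ be a stationary point, let $E$ be the face of $\Omega$ exposed by $-\nabla f(x^*)$, and let

$$\nu(x)=\|P_{T(x)}[-\nabla f(x)]\|$$

be the norm of the projected gradient. Burke and Moré [3, Theorem 4.2] showed, with no nondegeneracy assumption, that a feasible sequence converging to $x^*$ satisfies $\nu(x_k)\to0$ if and only if $x_k\in E$ from some index $k_0$ on.

This equivalence gives no bound on $k_0$. It suggests that a method which reduces $\nu$ faster will also reach $E$ sooner. We show that for worst-case guarantees on smooth convex problems the opposite can be true.

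Upper bounds on $k_0$ are known for many methods. For nondegenerate, strongly convex problems with bounds, Nutini, Schmidt, and Hare [11] proved that gradient projection needs at most $(L/\mu)\log(2LR/\delta)$ iterations. Here $\mu$ is the modulus of convexity and $\delta$ is the least positive multiplier. Further bounds are due to Sun, Jeong, Nutini, and Schmidt [13] and Ndiaye, Fercoq, and Salmon [9]. Degenerate problems are studied by Fadili, Malick, and Peyré [6] and Díaz, Izquierdo Lehmann, Lu, and Yang [4]. Bareilles and Iutzeler [1] observed that acceleration can disturb identification. These papers leave open what an arbitrary method can achieve.

We ask for the number $K$ of evaluations of $f$ and $\nabla f$ needed to find a point with

$$x\in E,\qquad \nu(x)\le\tau.\tag{1.2}$$

The second requirement is the convergence test of [3, Section 7]. Some such requirement is necessary, since the vertex of an orthant belongs to every face. Let $q=\mu/L\in[0,1)$, and define

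$$a_0=0,\qquad a_k=\frac{\sqrt{1+a_{k-1}^2}+\sqrt{1+qa_{k-1}^2}}{1-q}.\tag{1.3}$$

If $q=0$, then $k\le a_k\le2k$. For fixed $q>0$, the sequence grows like $(1-\sqrt q)^{-k}$.

Our main result, Theorem 5.1, concerns problems with $m\ge2$ nonnegativity constraints and any number of free variables. If $\delta\le\tau\le LR/20$, then the cost of (1.2) is governed by

$$\Delta=\sqrt{(\delta+\sigma)(\delta+q\sigma)},\qquad \sigma=\frac{\tau}{\sqrt m}.\tag{1.4}$$

A deterministic method succeeds if $a_K\ge64LR/\Delta$. If $a_K\le LR/(20\Delta)$, then no randomized method can guarantee a probability of success greater than $1/2$.

When the number of constraints is unrestricted, the constants can be made exact. Theorem 5.2 shows that $a_K\ge LR(1/\delta+12/\tau)$ suffices on every polyhedron, with $\delta$ defined geometrically as in Section 2. It also shows that $a_K<LR/\delta$ is insufficient for every $\tau$.

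The upper bounds are proved in Section 3. They add a projection and a rounding step to the Prox-ITEM method of Upadhyaya, Berg Thomsen, Dieuleveut, and Taylor [15]. This method extends one of Taylor and Drori [14], whose coefficients are the numbers $a_k^2$.

The hard problems are built in Section 4. We borrow a scalar recursion from the unconstrained lower bound of Drori and Taylor [5], the smoothing of a maximum from Guzmán and Nemirovski [7], and a standard randomization argument (see Woodworth and Srebro [16]). The new ingredient is the treatment of the constraints. One randomly chosen bound receives a multiplier that $K$ evaluations are unlikely to detect, while the convergence test prevents a method from activating many bounds as a precaution.

Section 6 returns to the index $k_0$. Let $\mu=0$, and fix $m\ge2$ and $0<s\le1$. Among deterministic methods that guarantee $\nu(x_k)=O(LR/k^s)$, the best worst-case $k_0$ is of order $(LR/\delta)^{1/(2-s)}$ as $\delta\to0$. This exponent increases with $s$.

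## 2 Margins and Methods

Throughout, $0\le\mu<L$, the function $f-\frac\mu2\|\cdot\|^2$ is convex on $\mathbb R^n$, and $\nabla f$ is $L$-Lipschitz in the Euclidean norm. The starting point $x_0\in\Omega$ is within distance $R>0$ of a solution $x^*$. We write

$$d^*=-\nabla f(x^*),\qquad E=\arg\max\{\langle d^*,x\rangle:x\in\Omega\}.$$

Since $f$ is convex, $d^*$ is the same at all solutions.

Let $P$ be the projection onto $\Omega$, and let $N(x)$ be the normal cone at $x$. Both $P$ and $I-P$ are nonexpansive. We also use three facts from [3]:

$$x\in E\iff d^*\in N(x),\qquad P(x+d)=x\ \text{ for } d\in N(x),\qquad \nu(x)=\min_{d\in N(x)}\|\nabla f(x)+d\|.$$

**Definition.** Problem (1.1) has *margin* $\delta>0$ if

$$\langle d^*,x^*-x\rangle\ge\delta\,\operatorname{dist}(x,E),\qquad x\in\Omega.$$

Every problem has a positive margin, by the error bound of Hoffman [8]. We say that a problem has $m$ *bounds* if $\Omega=\mathbb R_+^m\times\mathbb R^{n-m}$. In this case $E$ is obtained by fixing at zero the variables with $\partial_jf(x^*)>0$, and margin $\delta$ means that each of these multipliers is at least $\delta$. Active bounds with zero multipliers are allowed.

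The next result is the usual finite termination argument for weak sharp minima; see Burke and Ferris [2].

**Lemma 2.1** *Let the problem have margin $\delta$. If $x\in\Omega$, $d\in N(x)$, and $\|d-d^*\|<\delta$, then $x\in E$.*

**Proof.** If $u$ is the point of $E$ nearest to $x$, then

$$0\le\langle d,x-u\rangle\le(\|d-d^*\|-\delta)\|x-u\|.$$

Hence $x=u$. ∎

**Definition.** A *method with $K\ge1$ evaluations* is given $\Omega$, $x_0$, and the numbers $L,\mu,R,\delta,\tau$. It evaluates $f$ and $\nabla f$ at $K$ adaptively chosen points of $\mathbb R^n$ and returns a point $x$. It *succeeds* if (1.2) holds.

A method may use randomness, infeasible evaluation points, and unlimited computation. Dividing $f,\mu,\delta,\tau$ by $L$ reduces all our results to the case $L=1$, $\mu=q$. We use this normalization in Sections 3 and 4.

We need a few properties of (1.3). Put $b_k=(1+a_k^2)^{1/2}$ and $c_k=(1+qa_k^2)^{1/2}$.

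**Lemma 2.2** *For $k\ge1$ we have $a_{k-1}\le(1-\sqrt q)a_k$, and*

$$(1-q)a_k^2=a_{k-1}^2+2a_kc_{k-1},\qquad c_k=c_{k-1}+qa_k,\tag{2.1}$$

$$a_k-c_k=b_{k-1},\qquad a_k(b_{k-1}c_{k-1}-1)=a_{k-1}^2c_k.\tag{2.2}$$

**Proof.** Omit the index $k-1$. The inequality follows from $(1-q)a_k=b+c\ge(1+\sqrt q)a$. Squaring $(1-q)a_k-c=b$ gives the first identity. It implies $(c+qa_k)^2=1+qa_k^2$, which is the second, and the third follows. Finally, $b^2-c^2=(1-q)a^2$ gives $a_k(b-c)=a^2$. Thus

$$a_k(bc-1)=a^2c+a_k(c^2-1)=a^2(c+qa_k)=a^2c_k.\qquad∎$$

## 3 Upper Bounds

Let $L=1$ and $z_0=x_0$. For problem (1.1), the method of [15] can be written as

$$
\begin{aligned}
(1-q)a_k^2\,y_k&=a_{k-1}^2x_{k-1}+2a_kc_{k-1}z_{k-1},\\
c_k\,\bar z_k&=c_{k-1}z_{k-1}+a_k\big(qy_k-\nabla f(y_k)\big),\qquad z_k=P(\bar z_k),\\
a_k^2\,x_k&=a_{k-1}^2x_{k-1}+a_k(c_{k-1}z_{k-1}+c_kz_k).
\end{aligned}\tag{3.1}
$$

By (2.1), the method commutes with translations, and $y_k$ and $x_k$ are convex combinations of feasible points. Define

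$$d_k=\frac{c_k}{a_k}(\bar z_k-z_k)\in N(z_k),\qquad \hat d=\frac{d_K}{2}+\sum_{k=1}^K\frac{a_k^2-a_{k-1}^2}{2a_K^2}\,d_k,\qquad \rho=\frac R{a_K}.$$

The following estimates rest on inequality (3.5) below, which for $q>0$ is a weakened form of [15, Lemma 3.5]. We give a direct proof that includes $q=0$.

**Lemma 3.1** *The method (3.1) satisfies*

$$\|\hat d-d^*\|\le\rho,\qquad \sqrt q\,\|x_K-x^*\|\le2\rho,\qquad\|\nabla f(x_K)+d^*\|\le6\rho.$$

*Moreover, there is an $\bar x\in\Omega$ with $\|\bar x-x_K\|\le\rho$ and $\langle d^*,x^*-\bar x\rangle\le2\rho^2$.*

**Proof.** Translate so that $x^*=0$. The function

$$\psi(x)=f(x)-f(0)+\langle d^*,x\rangle-\tfrac q2\|x\|^2$$

is convex, has a $(1-q)$-Lipschitz gradient, and attains its minimum $0$ at the origin. With any point $y$ associate

$$v=\nabla\psi(y),\qquad p=(1-q)y-v,\qquad\phi=(1-q)\psi(y)-\tfrac12\|v\|^2.$$

The standard inequality [10, Theorem 2.1.5]

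$$\psi(y')\ge\psi(y)+\langle v,y'-y\rangle+\frac{\|v'-v\|^2}{2(1-q)}$$

then reads $\phi'\ge\phi+\langle v,p'-p\rangle$. Taking either point to be the origin gives $0\le\phi\le\langle v,p\rangle$. Hence the quantities associated with $y_k$ satisfy

$$a_k^2\phi_k-a_{k-1}^2\phi_{k-1}\le\langle v_k,\,a_k^2p_k-a_{k-1}^2p_{k-1}\rangle.\tag{3.2}$$

Here and below, terms with the factor $a_0$ are zero.

Let $r_k=d_k-d^*$. The second line of (3.1) says that

$$c_kz_k+a_kr_k=c_{k-1}z_{k-1}-a_kv_k.\tag{3.3}$$

Together with the other two lines, this gives $p_k=x_k+r_k$. The first line therefore yields

$$a_k^2p_k-a_{k-1}^2p_{k-1}=2a_kc_{k-1}z_{k-1}-a_k^2v_k-a_{k-1}^2r_{k-1}.$$

If we eliminate $v_k$ by (3.3), the right side of (3.2) becomes

$$c_{k-1}^2\|z_{k-1}\|^2-\|c_kz_k+a_kr_k\|^2+a_{k-1}^2\langle r_k,r_{k-1}\rangle+\frac{a_{k-1}^2}{a_k}\langle r_{k-1},c_kz_k-c_{k-1}z_{k-1}\rangle.\tag{3.4}$$

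The numbers $g_k=\langle d_k,z_k\rangle$ and $h_k=-\langle d^*,z_k\rangle$ are nonnegative, and

$$\langle r_k,z_k\rangle=g_k+h_k,\qquad\langle r_{k-1},z_k\rangle\le g_{k-1}+h_k.$$

By (2.1), the last term of (3.4) is thus at most $qa_{k-1}^2g_{k-1}+a_kc_kh_k$. Now use $2\langle r_k,r_{k-1}\rangle\le\|r_k\|^2+\|r_{k-1}\|^2$ and $c_k\ge qa_k$. With

$$V_k=a_k^2\big(\phi_k+\tfrac12\|r_k\|^2+qg_k\big)+c_k^2\|z_k\|^2,$$

we obtain

$$V_k+\tfrac12(a_k^2-a_{k-1}^2)\|r_k\|^2+a_kc_kh_k\le V_{k-1},\qquad V_0\le R^2.\tag{3.5}$$

Summing (3.5) and using the convexity of $\|\cdot\|^2$ gives $\|\hat d-d^*\|\le\rho$. We also get

$$c_k\|z_k\|\le R,\qquad\sum_{k=1}^Ka_kc_kh_k\le R^2,\qquad2\phi_K+\|r_K\|^2\le2\rho^2.\tag{3.6}$$

The bound on $\|x_K\|$ follows, because $a_K^2x_K=\sum_{k=1}^Ka_k(c_{k-1}z_{k-1}+c_kz_k)$ and Lemma 2.2 gives $\sqrt q\sum_{k=1}^Ka_k\le a_K$.

For the gradient bound, let $y'=p_K/(1-q)$. This is a gradient step for $\psi$ from $y_K$, so

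$$\|\nabla\psi(y')\|^2\le2(1-q)\psi(y')\le2\phi_K.$$

Since $(1-q)\|x_K-y'\|=\|qx_K+r_K\|$, we conclude that

$$\|\nabla f(x_K)+d^*\|=\|\nabla\psi(x_K)+qx_K\|\le\sqrt{2\phi_K}+\|r_K\|+2q\|x_K\|\le2\rho+4\rho.$$

Finally, set

$$\bar x=a_K^{-2}\sum_{k=1}^K(a_{k-1}c_{k-1}z_{k-1}+a_kc_kz_k).$$

The weights are nonnegative with sum at most one, and $0\in\Omega$, so $\bar x\in\Omega$. By (3.6), $-\langle d^*,\bar x\rangle\le2\rho^2$ and $\|x_K-\bar x\|\le a_K^{-2}\sum_k(a_k-a_{k-1})R=\rho$. ∎

If the problem has margin $\delta$, then Lemma 3.1 shows that $D=\operatorname{dist}(x_K,E)$ satisfies

$$D\le\rho+2\rho^2/\delta,\qquad\sqrt q\,D\le2\rho.\tag{3.7}$$

We move toward $E$ along the path $x(\alpha)=P(x_K+\alpha\hat d)$, $\alpha>0$. This takes no further evaluations.

**Lemma 3.2** *Let the problem have margin $\delta$, and let $u$ be the point of $E$ nearest to $x_K$. Then $\|x(\alpha)-u\|\le D+\alpha\rho$. If $D+\alpha\rho<\alpha\delta$, then $x(\alpha)\in E$. In all cases $\nu(x(1))\le16\rho$.*

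**Proof.** Let $d(\alpha)=(x_K+\alpha\hat d-x(\alpha))/\alpha$, which lies in $N(x(\alpha))$. Since $P(u+\alpha d^*)=u$, the nonexpansiveness of $P$ and $I-P$ bounds both $\|x(\alpha)-u\|$ and $\alpha\|d(\alpha)-d^*\|$ by $D+\alpha\rho$. With Lemma 2.1, this proves the first two claims.

The point $\tilde x=P(\bar x+d^*)$ satisfies

$$\|\tilde x-\bar x\|^2\le\langle d^*,\tilde x-\bar x\rangle\le\langle d^*,x^*-\bar x\rangle\le2\rho^2,$$

and $\|x(1)-\tilde x\|\le2\rho$. Hence $\|x(1)-x_K\|\le(3+\sqrt2)\rho$, and

$$\nu(x(1))\le\|\nabla f(x(1))+d(1)\|\le2\|x(1)-x_K\|+7\rho\le16\rho.\qquad∎$$

**Theorem 3.3** *Let $\Omega$ be any polyhedron, and let the problem have margin $\delta>\rho$. If $\alpha=4\rho/(\delta-\rho)$, then*

$$x(\alpha)\in E,\qquad\nu(x(\alpha))\le\frac{12}{1/\rho-1/\delta}.$$

**Proof.** By (3.7), $D\le3\rho<\alpha(\delta-\rho)$, so Lemma 3.2 gives $x(\alpha)\in E$. Thus $d^*\in N(x(\alpha))$, and

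$$\nu(x(\alpha))\le6\rho+\|x(\alpha)-x_K\|\le6\rho+2D+\alpha\rho\le\frac{12\rho\delta}{\delta-\rho}.\qquad∎$$

For a problem with $m$ bounds, part of the tolerance can be spent on rounding. Recall that $\sigma=\tau/\sqrt m$. Let $\hat x$ be obtained from $x(1)$ by setting to zero each bounded variable that is at most $\sigma/2$. The computation of $\hat x$ uses neither $\delta$ nor $R$.

**Theorem 3.4** *If the problem has $m$ bounds and margin $\delta$, then $\nu(\hat x)\le16\rho+\tau/2$. Moreover, $\hat x\in E$ whenever*

$$32\rho\le\max\{\delta,\ \sqrt{\delta\sigma},\ \sqrt q\,\sigma\}.\tag{3.8}$$

**Proof.** Rounding moves the point by at most $\tau/2$ and can only enlarge the normal cone. The first claim therefore follows from Lemma 3.2.

We have $\hat x\in E$ if $\operatorname{dist}(x(1),E)\le\sigma/2$. By Lemma 3.2, it suffices that $D+\rho<\max\{\delta,\sigma/2\}$. We verify this with (3.7).

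If the maximum in (3.8) is $\delta$, then $D+\rho\le\delta/16+\delta/512$. If it is $\sqrt{\delta\sigma}$, then $\delta\le\sigma$ and $D+\rho\le\sigma/16+\sigma/512$. If it is $\sqrt q\,\sigma$, then $q>0$ and $D+\rho\le3\sigma/32$. ∎

## 4 Hiding Constraints

Let $L=1$. Fix $K,m\ge1$ and positive numbers $\delta,w,\zeta$ such that

$$w^2+a_K^2(\delta+qw)(\delta+w+\zeta)<R^2.\tag{4.1}$$

Choose $\epsilon>0$ so small that

$$S=(\delta+qw)(\delta+w+\zeta)+K\epsilon$$

satisfies $w^2+a_K^2S\le R^2$.

The recursion in the next lemma is the equality case of a condition of Drori and Taylor [5, Theorem 4].

**Lemma 4.1** *There are positive numbers $\xi_i,\gamma_i$, $1\le i\le K$, with $q\xi_i<\gamma_i<\xi_i$ and the following property. If $S_i=\gamma_i\xi_i$ and $S_{K+1}=S$, then*

$$(\gamma_i-q\xi_i)(\xi_i-\gamma_i)=S_{i+1},\qquad\sum_{i=1}^K\xi_i^2=a_K^2S.$$

**Proof.** For $i=K,\dots,1$, put

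$$\theta_i=\left(\frac{S_{i+1}}{b_{i-1}c_{i-1}}\right)^{1/2},\qquad\xi_i=a_i\theta_i,\qquad\gamma_i=c_i\theta_i.$$

Lemma 2.2 gives $\gamma_i-q\xi_i=c_{i-1}\theta_i$ and $\xi_i-\gamma_i=b_{i-1}\theta_i$. This proves the inequalities and the recursion. Multiplying the last identity of (2.2) by $a_i\theta_i^2$ gives $\xi_i^2=a_i^2S_{i+1}-a_{i-1}^2S_i$, and the sum telescopes. ∎

We now define the problems. Write $x=(t,y)\in\mathbb R^m\times\mathbb R^{Kn_0}$, where $n_0$ will be chosen later, and let

$$\Omega=\{(t,y):t_j\ge-w,\ 1\le j\le m\},\qquad x_0=0.$$

After a translation, this is a feasible set with $m$ bounds. Divide the coordinates of $y$ into $K$ blocks of size $n_0$. The hidden data are an index $J\in\{1,\dots,m\}$ and, for each $i$, a coordinate vector $u_i$ from the $i$-th block.

Let $\beta_{K+1}=0$ and $\beta_i=\beta_{i+1}+\gamma_i(\gamma_i-q\xi_i)+\epsilon$. For $p=(p',p'')\in\mathbb R^m\times\mathbb R^{Kn_0}$, put $\pi_j=\langle u_j,p''\rangle$ and

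$$
\begin{aligned}
\ell_i(p)&=q\sum_{j<i}\xi_j\pi_j+\gamma_i\pi_i+\beta_i,\qquad1\le i\le K,\\
\ell_{K+1}(p)&=q\sum_{j\le K}\xi_j\pi_j+(\delta+qw)(p'_J-\zeta).
\end{aligned}
$$

Let $B=\{p:\|p'\|\le\delta+w,\ \|p''\|\le R\}$. For $1\le k\le K+1$, define

$$f_k(x)=\frac q2\|x\|^2+\frac1{1-q}\min_{p\in B}\Big\{\max_{i\le k}\ell_i(p)+\frac12\|(1-q)x-p\|^2\Big\}.\tag{4.2}$$

The objective is $f=f_{K+1}$. For $k\le K$, the only hidden data in $f_k$ are $u_1,\dots,u_k$.

Let $p_k(x)$ be the minimizer in (4.2). By the standard properties of the Moreau envelope [12, Section 31], the second term of (4.2) is convex. Its gradient is $(1-q)x-p_k(x)$, which is $(1-q)$-Lipschitz. Hence $f_k$ satisfies the assumptions of Section 2 on the objective, with $L=1$ and $\mu=q$, and

$$\nabla f_k(x)=x-p_k(x).\tag{4.3}$$

We first locate a solution.

**Lemma 4.2** *The point $x^*=(-we_J,-\sum_j\xi_ju_j)$ minimizes $f$ on $\Omega$, and*

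$$\|x^*\|\le R,\qquad\nabla f(x^*)=(\delta e_J,0).$$

*In particular, the problem has margin $\delta$, and $E=\{(t,y)\in\Omega:t_J=-w\}$.*

**Proof.** Lemma 4.1 gives $\|x^*\|^2=w^2+a_K^2S\le R^2$. The point $p^*=x^*-(\delta e_J,0)$ lies in $B$, and

$$(1-q)x^*-p^*=\Big((\delta+qw)e_J,\ q\sum_j\xi_ju_j\Big)=\nabla\ell_{K+1}.$$

Thus $p^*=p_{K+1}(x^*)$, provided that $\ell_{K+1}$ attains the maximum at $p^*$.

To check this, put $T_i=-q\sum_{j<i}\xi_j^2-S_i+\beta_i$ for $i\le K+1$. Then $\ell_i(p^*)=T_i$ for $i\le K$, and $\ell_{K+1}(p^*)=T_{K+1}+K\epsilon$. Lemma 4.1 implies that

$$S_{i+1}+\gamma_i(\gamma_i-q\xi_i)=S_i-q\xi_i^2,$$

so $T_i-T_{i+1}=\epsilon$. Hence $\ell_i(p^*)\le\ell_{K+1}(p^*)$ for all $i$.

Equation (4.3) now gives the gradient. It shows that $x^*$ is stationary, and therefore optimal. ∎

Next we give conditions under which an evaluation reveals nothing beyond $u_1,\dots,u_k$. Let $Q(t)$ be the projection of $(1-q)t$ onto the ball of radius $\delta+w$ about the origin. Put $\kappa=\epsilon/(2R\sum_j\xi_j)$, a number independent of $n_0$ and of the hidden data.

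**Lemma 4.3** *Let $1\le k\le K$. If $x=(t,y)$ satisfies*

$$Q(t)_J\le\zeta,\qquad|\langle u_j,y\rangle|\le\kappa\|y\|\quad\text{for }k\le j\le K,\tag{4.4}$$

*then $f(x)=f_k(x)$ and $\nabla f(x)=\nabla f_k(x)$.*

**Proof.** Let $p=p_k(x)$. Since $\ell_1,\dots,\ell_k$ do not involve $p'$, we have $p'=Q(t)$. The optimality condition for $p''$ is

$$p''=\omega\big((1-q)y-v\big),$$

where $v$ is a convex combination of the gradients of $\ell_1,\dots,\ell_k$, and the factor $\omega\in(0,1]$ accounts for the constraint $\|p''\|\le R$.

Each of these gradients has squared norm at most $\sum_j\xi_j^2\le R^2$. Hence $\omega(1-q)\|y\|\le2R$. Moreover, $0\le\langle u_k,v\rangle\le\gamma_k$, and $\langle u_j,v\rangle=0$ for $j>k$. It follows from (4.4) that

$$\pi_k\ge-\gamma_k-2R\kappa,\qquad|\pi_j|\le2R\kappa\quad\text{for }j>k.$$

Since $p'_J\le\zeta$, every $i$ with $k<i\le K+1$ satisfies

$$
\begin{aligned}
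\ell_i(p)-\ell_k(p)&\le-(\gamma_k-q\xi_k)\pi_k+\sum_{j>k}\xi_j|\pi_j|+\beta_{k+1}-\beta_k\\
&\le2R\kappa\sum_j\xi_j-\epsilon=0.
\end{aligned}
$$

The function minimized in (4.2) for $f$ dominates the one for $f_k$, and we have shown that they agree at the minimizer of the latter. They therefore have the same minimum and the same minimizer. The result follows from (4.3). ∎

A method that does not know $J$ could activate every bound. The convergence test rules this out.

**Lemma 4.4** *If $x\in\Omega$ and $\nu(x)\le\tau$, then the number of bounds active at $x$ is at most*

$$M=\left\lfloor\Big(1+\frac{\tau+\delta}{w}\Big)^2\right\rfloor.$$

**Proof.** Let $Z$ be the active set and let $p=p_{K+1}(x)$. By (4.3), $-\partial_jf(x)=w+p'_j$ for $j\in Z$. The corresponding component of the projected gradient is $\max\{w+p'_j,0\}$, which differs from $w$ by at most $|p'_j|$. Hence

$$\tau\ge w\sqrt{|Z|}-\|p'\|\ge w\sqrt{|Z|}-(\delta+w).\qquad∎$$

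These three lemmas yield the lower bound in its general form.

**Theorem 4.5** *Assume (4.1), and let $\tau,\eta>0$. Put $\chi=0$ if $\zeta\ge\delta+w$, and $\chi=(\delta+w)^2/\zeta^2$ otherwise. If $n_0\ge K^2/(\kappa^2\eta)$, then for every method with $K$ evaluations there are hidden data for which the probability of success is at most*

$$\frac{M+K\chi}{m}+\eta.\tag{4.5}$$

**Proof.** Choose $J,u_1,\dots,u_K$ independently and uniformly. By averaging over the random choices of the method, it suffices to prove (4.5) for a deterministic method and these random data.

Consider a simulated run in which the $k$-th evaluation is answered with $f_k$ in place of $f$. Its $k$-th evaluation point $(t,y)$ depends only on $u_1,\dots,u_{k-1}$, and its output is independent of $J$.

At most $\chi$ coordinates of $Q(t)$ exceed $\zeta$, and at most $\kappa^{-2}$ coordinates of $y$ exceed $\kappa\|y\|$ in absolute value. Hence the probability that (4.4) fails at some step of the simulated run is at most

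$$\frac{K\chi}{m}+\frac{K^2}{\kappa^2n_0}\le\frac{K\chi}{m}+\eta.$$

If (4.4) holds at every step, then Lemma 4.3 and induction show that the true run coincides with the simulated run. By Lemmas 4.2 and 4.4, success then requires the active set of the simulated output to contain $J$ and to have at most $M$ elements. This set is independent of $J$, so that event has probability at most $M/m$. ∎

Only one constraint is active at $x^*$, and its multiplier is positive. The lower bounds below therefore persist if $x^*$ is assumed to be nondegenerate with linearly independent active constraints. The construction does need many free variables, and its objective is not quadratic.

## 5 Matching Bounds

We return to general $L$ and prove the main result.

**Theorem 5.1** *Let $0\le\mu<L$, $m\ge2$, and $0<\delta\le\tau\le LR/20$, and define $\Delta$ by (1.4). Consider the problems of Section 2 with $m$ bounds, margin $\delta$, and arbitrary dimension.*

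1. *If $a_K\ge64LR/\Delta$, then a deterministic method with $K$ evaluations succeeds on all of them.*
2. *If $a_K\le LR/(20\Delta)$ and $\eta>0$, then every method with $K$ evaluations succeeds with probability at most $\frac12+\eta$ on one of them.*

**Proof.** Let $L=1$. We have

$$\Delta^2=\delta^2+(1+q)\delta\sigma+q\sigma^2\le4\max\{\delta^2,\delta\sigma,q\sigma^2\}.$$

Thus $\rho\le\Delta/64$ implies (3.8). Since $\delta,\sigma\le\tau$, it also implies $16\rho\le\tau/2$. The first claim follows from Theorem 3.4.

For the second claim, take $w=10\sigma$ and $\zeta=\delta+w$. The left side of (4.1) is at most

$$100\sigma^2+200a_K^2\Delta^2\le\tfrac14R^2+\tfrac12R^2.$$

Hence Theorem 4.5 applies, with $\chi=0$ and $M\le(1+\sqrt m/5)^2$. If $m$ is $2$ or $3$, this bound is less than $2$, so $M\le1$. If $m\ge4$, it is at most $(0.7\sqrt m)^2$. In either case $M\le m/2$. ∎

For $\mu=0$ we have $\Delta^2=\delta^2+\delta\tau/\sqrt m$ and $K\le a_K\le2K$, which gives the order stated in the abstract. The cost grows like $m^{1/4}$ until $m$ is about $(\tau/\delta)^2$, and then levels off. By contrast, Lemma 3.2 shows that the test $\nu(x)\le\tau$ alone can be passed with $O(LR/\tau)$ evaluations for all $m$ and $\delta$.

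For $\mu>0$ the cost remains bounded as $\delta\to0$, because $\Delta\ge\tau\sqrt{q/m}$. This limiting cost grows logarithmically with $m$.

The assumption $m\ge2$ cannot be dropped. Suppose that $m=1$ and $a_K\ge6LR/\tau$. Run (3.1) on the boundary hyperplane of $\Omega$, starting from the projection of $x_0$, and evaluate $\nu$ at the result. This point lies in $E$. If the multiplier is positive, then Lemma 3.1 shows that the point passes the test. Hence, if it fails, then $d^*=0$ and $E=\Omega$, and a second run on $\Omega$ succeeds. Thus $2K+1$ evaluations suffice for every $\delta$.

We now remove the restriction on the number of constraints.

**Theorem 5.2** *Let $0\le\mu<L$ and $\delta,\tau>0$. Consider the problems of Section 2 with margin $\delta$, on arbitrary polyhedra of arbitrary dimension.*

1. *If $a_K\ge LR(1/\delta+12/\tau)$, then a deterministic method with $K$ evaluations succeeds on all of them.*
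2. *If $a_K<LR/\delta$ and $\eta>0$, then every method with $K$ evaluations succeeds with probability at most $\eta$ on one of them. This problem can be chosen to have only bounds.*

**Proof.** The first claim is Theorem 3.3. For the second, let $L=1$. Since $a_K\delta<R$, condition (4.1) holds for small $w$ and $\zeta$. The numbers $M$ and $\chi$ do not depend on $m$. Choose $m$ so large that $(M+K\chi)/m\le\eta/2$, and apply Theorem 4.5 with $\eta/2$. ∎

Suppose that $LR/\delta>a_1$ and that $LR/\delta$ is not a term of (1.3). Then for all sufficiently large $\tau$ the number of evaluations needed is exactly

$$\min\{K:a_K>LR/\delta\}.$$

With one evaluation fewer, no positive probability of success can be guaranteed.

## 6 Rates of Convergence

We finish by applying these bounds to methods that return a point $\hat x_k$ after every evaluation. Let $\mu=0$, and fix $L$, $R$, $m\ge2$, $C\ge32$, and $0<s\le1$.

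**Definition.** A deterministic method has *rate* $s$ if its outputs are feasible and satisfy

$$\nu(\hat x_k)\le CLRk^{-s},\qquad k\ge1,$$

on every problem of Section 2 with $m$ bounds.

**Theorem 6.1** *Let $\Lambda=LR/\delta$ and*

$$k_*=\min\big\{\Lambda,\ (\sqrt m\,\Lambda)^{1/(2-s)}\big\}.$$

1. *There is a method of rate $s$, independent of $\delta$, such that $\hat x_k\in E$ for all $k\ge32k_*$ on every problem with $m$ bounds and margin $\delta$.*
2. *Suppose that $\Lambda$ exceeds a constant depending only on $s$ and $C$. For every method of rate $s$ there is a problem with $m$ bounds and margin $\delta$ such that $\hat x_k\notin E$ for $k=\lfloor k_*/(3200C)\rfloor$.*

**Proof.** Run (3.1), and after $k$ evaluations return the rounded point of Theorem 3.4 for the tolerance $\tau=32LRk^{-s}$. Since $a_k\ge k$, that theorem gives $\nu(\hat x_k)\le\tau$, so the method has rate $s$.

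If $k\ge32k_*$, then $k\ge32\Lambda$ or $k^{2-s}\ge32\sqrt m\,\Lambda$. In the first case $32LR/k\le\delta$, and in the second $32LR/k\le\sqrt{\delta\sigma}$. Thus (3.8) holds and $\hat x_k\in E$.

For the second claim, put $c=1/(3200C)$, $k=\lfloor ck_*\rfloor$, and $\tau=CLRk^{-s}$. For large $\Lambda$ we have $k_*\ge\sqrt\Lambda$, and hence $k\ge1$ and $\tau\le LR/20$. Since $k\le\Lambda$, we also have $\tau\ge\delta$. Finally,

$$\Delta^2=\Big(\frac{LR}{k}\Big)^2\Big(\frac{k^2}{\Lambda^2}+\frac{Ck^{2-s}}{\sqrt m\,\Lambda}\Big)\le\Big(\frac{LR}{k}\Big)^2(c^2+Cc)\le\Big(\frac{LR}{40k}\Big)^2.$$

Hence $a_k\le2k\le LR/(20\Delta)$, and Theorem 5.1 provides a problem on which the deterministic output $\hat x_k$ fails (1.2). It passes the convergence test, so it lies outside $E$. ∎

For fixed $m$, the best index $k_0$ is thus of order $\Lambda^{1/(2-s)}$. It is $\Lambda^{2/3}$ for methods of rate $1/2$ and $\Lambda$ for methods of rate $1$. No single method attains the best guarantee on both sides of the equivalence of Burke and Moré.
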